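# Estimating the extreme value index under an arbitrary observation scheme: when two points give the minimax rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The extreme value index of a latent variable is to be estimated from independent observations, each produced by a known but arbitrary Markov kernel. The latent density lies in a second-order neighbourhood of a generalized Pareto tail. We define one estimator for all such schemes and compare its error with Le Cam's two-point lower bound. For heavy tails, and whenever the two-point modulus is polynomially small, the bound is attained with no logarithmic loss: only the constant defining the neighbourhood has to be enlarged. An unknown second-order exponent then costs at most a factor $\ln\ln n$ in the sample size. For an index of any sign the bound is attained up to a factor $\ln n$, which cannot be removed in general. As applications, we find the exact rates for a heavy tail observed with Pareto-type additive noise, and for a short tail observed with Laplace noise or, if the variable is nonnegative, with Gaussian noise.

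**Keywords.** Extreme value index, indirect observations, minimax rate, modulus of continuity, measurement error.

**AMS Subject Classifications.** 62G32; 62C20; 62G05; 62G20.

## 1 Introduction

The variable whose large values matter is often not the one that is recorded. Magnitudes are measured with error, lifetimes are censored, and incomes are grouped or randomized before release. In each case one wants the extreme value index $\gamma\in\mathbb R$ of a survival function $S$ from which no sample is available. Recall that $\gamma$ is the shape parameter of the generalized Pareto law approximating the excesses over a high threshold. The tail is heavy if $\gamma>0$, and has a finite endpoint if $\gamma<0$.

**Direct observations.** Suppose that the generalized Pareto approximation has a relative error of order $S^r$. The optimal rate is then $n^{-r/(2r+1)}$, see Hall and Welsh [14] for $\gamma>0$ and Drees [7] for $\gamma\in\mathbb R$. If $r$ is unknown and $\gamma>0$, then $n$ must be replaced by $n/\ln\ln n$, see [2, 4].

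**Other observation schemes.** These are usually studied one at a time. Examples are censoring [8], heteroscedastic extremes [9] and measurement error [13, 22]. Qi [20] proves identifiability of a short-tail index for a class of non-additive kernels. Gardes [12] asked instead for a procedure common to many schemes. He showed that a single functional turns an estimator of $S$ that is ratio-consistent at an intermediate level $\alpha_n$ into a consistent estimator of $\gamma$. The estimator of $S$ and the level must be supplied for each scheme, and the result does not say whether the rate obtained is the best possible.

**Two-point bounds.** If two laws cannot be told apart from the data, half the difference of their indices is a lower bound for the error [17]. Such bounds are known to be sharp for linear functionals on convex classes [6, 15, 19]. Donoho and Liu [6] also treat a tail exponent under direct observation, and [18] gives a differentially private analogue with a logarithmic loss. But $\gamma$ is not linear and second-order classes are not convex. The closest general results concern finite unions of convex sets [3, 16], and they lose the logarithm of the number of sets. Here that number is a power of $n$.

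**Purpose of the paper.** We construct an estimator for arbitrary known kernels, which requires no choice of a level $\alpha_n$. Let $R_n(A)$ be the minimax error over the second-order class with constant $A$, and let $\omega_n(A)$ be the two-point modulus of this class. Our main result, Theorem 2, concerns heavy tails and schemes whose modulus is polynomially small. It states that
$$\tfrac12\,\omega_n(A)\le R_n(A)\le \omega_n(A_2),$$
where $A_2$ depends neither on $n$ nor on the kernels. In all these schemes, finding the optimal rate is thus reduced to comparing two laws.

For $\gamma\in\mathbb R$, a version with a loss of $\ln n$ follows from classical testing arguments (Theorem 1). We show that this loss can be real when $\gamma<0$, and we give a tool for removing it in regular schemes (Theorem 3).

The estimator and the general results are presented in Section 2. Applications are given in Section 3, and limitations are discussed in Section 4. Section 5 contains the proofs.

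## 2 Estimation of the extreme value index

Fix $y_0\in[-\infty,0]$. A *latent law* is a probability $P$ on $(y_0,\infty)$ with a density $f$. Its survival function is denoted by $S$. We work in the following framework.

**(F)** The observations $Z_1,\dots,Z_n$ are independent and $Z_i$ has law $K_iP=\int K_i(y,\cdot)P(dy)$. The Markov kernels $K_i$ are known. They take values in arbitrary measurable spaces and may depend on $n$.

### 2.1 The model and its two-point modulus

For $\theta=(\gamma,\sigma)\in\mathbb R\times(0,\infty)$ and $y\ge0$, let
$$\lambda_\theta(y)=\sigma+\gamma y,\qquad G_\theta(y)=(1+\gamma y/\sigma)_+^{-1/\gamma},\qquad g_\theta=-G_\theta',$$
with $G_\theta(y)=e^{-y/\sigma}$ if $\gamma=0$. Note that $\lambda_\theta g_\theta=G_\theta$. We fix a compact set $\Theta\subset\mathbb R\times(0,\infty)$ and an exponent $r>0$, and we put $\Gamma=\max_\Theta|\gamma|$.

For $A\ge3$ and $\alpha\in[0,1)$, let $\mathcal C_\theta(A,\alpha)$ be the set of latent laws such that, for some $c\in[1/A,A]$,
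$$|f-cg_\theta|\le AG_\theta^r\,g_\theta\quad\text{and}\quad|S-cG_\theta|\le AG_\theta^{1+r}\qquad\text{on }\{\alpha\le G_\theta\le1/A\}.\tag{1}$$
This set is convex, and it increases with $A$ and $\alpha$. Our assumption is:

**(A)** $P\in\mathcal C_\theta(A):=\mathcal C_\theta(A,0)$ for some $\theta\in\Theta$.

Under (A), the second inequality in (1) follows from the first, and $P$ has extreme value index $\gamma$. Up to the choice of the origin, (A) is the usual second-order condition on densities, see [10, 14]. The shape of the central part of $P$ is unrestricted.

For two probabilities with densities $p$ and $q$, let $\Delta=\int(p-q)^2/(p+q)$. Put
$$D(P,P')=\sum_{i=1}^n\Delta(K_iP,K_iP').$$
We say that $\theta$ and $\theta'$ are *$(A,x)$-confusable at level $\alpha$* if $D(P,P')\le x$ for some $P\in\mathcal C_\theta(A,\alpha)$ and $P'\in\mathcal C_{\theta'}(A,\alpha)$. When no level is mentioned, it is $0$. The two-point moduli are
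$$\omega_n(\theta,A,x)=\sup\{|\gamma'-\gamma|:\ \theta'\in\Theta\text{ is }(A,x)\text{-confusable with }\theta\},\qquad\omega_n(A)=\sup_{\theta\in\Theta}\omega_n(\theta,A,1).$$

Let $R_n(A)$ be the infimum of the numbers $\rho$ such that some estimator is within $\rho$ of $\gamma$ with probability at least $0.95$, for every $P$ satisfying (A). Le Cam's bound reads
$$R_n(A)\ge\omega_n(A)/2.\tag{2}$$
Indeed, if $D(P,P')\le1$, the two joint laws have Hellinger affinity at least $1/2$. The two errors of any test then add up to at least $1/8$.

### 2.2 Definition of the estimator

Fix $x\in[1,\ln n]$. For two convex sets of latent laws at $D$-distance $d$, Lemma 1 provides a test between them whose errors are at most $e^{-d/8}$. The set rejected by the test is said to *lose*. We discard values of $\theta$ in two steps.

**Step 1.** Partition $\Theta$ by a square grid of mesh $n^{-(\Gamma+r+1)}$, and let $N_n$ be the number of pieces. To each piece attach the convex hull of the union of its classes $\mathcal C_\theta(A)$. Test every pair of hulls whose distance exceeds $8(x+\ln(2N_n))$. Discard the pieces that lose a test.

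**Step 2.** For integers $2\le k\le n$ and $1\le j\le2k$, put
$$h=n^{-1/k},\qquad\bar\alpha=n^{-j/k},\qquad h_i=h\min(1,\bar\alpha^{-ih}).$$
The *cells* of index $(k,j)$ are the nonempty subsets of $\Theta$ of one of the following forms, where $i,i',i''\in\mathbb Z$:
$$\text{(I)}\quad\{\gamma\ge1/k,\ |\gamma-ih|\le2h\},$$
$$\text{(II)}\quad\{|\gamma-ih|\le2h,\ |\sigma-i'h|\le2h,\ |\gamma/\sigma-i''h_i|\le2h_i\}.$$
A point belongs to at most $130$ cells of a given index. In each cell $V$ we proceed as follows.

Fix $\theta_0=(\gamma_0,\sigma_0)\in V$, define $u$ by $G_{\theta_0}(u)=\bar\alpha$, and introduce the vector of monomials
$$\pi(\theta,c)=cG_\theta(u)\big((\gamma-\gamma_0)^a(\sigma-\sigma_0)^b\big)_{a+b\le\lceil4kr\rceil}\in\mathbb R^{m_k}.$$
A *representative* of $\theta\in V$ is a pair $(P,\pi(\theta,c))$, where $P\in\mathcal C_\theta(A)$ satisfies (1) with constant $c$. Let $\mathcal H$ be the convex hull of all representatives of points of $V$. With $x_k=8\{x+\ln(2^{k+11}km_k)\}$, put
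$$B=\{\pi-\pi':\ (P,\pi),(P',\pi')\in\mathcal H,\ D(P,P')\le x_k\}.$$
This set is bounded, convex and symmetric. Since $D$ is convex and at most $2n$, the span of $B$ contains all differences $\pi-\pi'$ arising from $\mathcal H$.

Choose a basis of this span, made of elements of $B$, whose determinant is at least half of the supremum. Let $\ell_1,\dots,\ell_m$ be the coordinate forms, extended linearly to $\mathbb R^{m_k}$. Cramer's rule and convexity give, for $v$ in the span,
$$v\in B\ \Rightarrow\ \max_i|\ell_i(v)|\le2,\qquad\qquad\max_i|\ell_i(v)|\le6\ \Rightarrow\ v\in6m_kB.\tag{3}$$
For each $i$, cut $\mathcal H$ into the *slabs* $\{3l\le\ell_i(\pi)<3l+3\}$, $l\in\mathbb Z$. Each slab projects onto a convex set of latent laws. Test every pair of nonempty, non-adjacent slabs. Discard $\theta\in V$ if each of its representatives lies in some slab that loses a test.

Let $\hat\Theta_n$ be the set of points never discarded. Let $\hat\theta_n=(\hat\gamma_n,\hat\sigma_n)$ be a point of $\hat\Theta_n$, or any point of $\Theta$ if this set is empty. Finitely many tests are involved, so the choice can be made measurable.

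### 2.3 Optimality

In Theorems 1 to 4, neither the constants nor the meaning of "$n$ large" depend on the kernels, on $\theta$ or on $x$. The first result combines a discretization with arguments from [1, 16].

**Theorem 1.** *Under (F), there exists $A_1=A_1(\Theta,A,r)$ such that, for $n$ large:*

*(i) under (A), $\theta\in\hat\Theta_n$ with probability at least $1-e^{-x}$;*

*(ii) any two points of $\hat\Theta_n$ are $(A_1,\ln n)$-confusable.*

*Hence, under (A), $|\hat\gamma_n-\gamma|\le\omega_n(\theta,A_1,\ln n)$ with probability at least $1-e^{-x}$.*

For short tails the logarithm cannot be improved, because the unknown endpoint may have to be searched for.

**Proposition 1.** *There exist a compact set $\Theta\subset(-\infty,0)\times(0,\infty)$ and kernels $K_1=\dots=K_n$, depending on $n$, with the following property. For every $A\ge3$ and every $x_n=o(\ln n)$, one has $\sup_\theta\omega_n(\theta,A,x_n)=0$ and $R_n(A)\ge1/4$ for $n$ large.*

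Our main result is that no such loss occurs for heavy tails at polynomial rates.

**Theorem 2.** *Let $\Theta\subset(0,\infty)^2$ and $\kappa>0$. There exists $A_2=A_2(\Theta,A,r,\kappa)$ such that the following holds for $n$ large. Under (F) and (A), if*
$$\omega_n(\theta,A_1,\ln n)\le n^{-\kappa},\tag{4}$$
*then $|\hat\gamma_n-\gamma|\le\omega_n(\theta,A_2,x)$ with probability at least $1-e^{-x}$. If (4) holds for all $\theta\in\Theta$, then*
$$\tfrac12\,\omega_n(A)\le R_n(A)\le\omega_n(A_2).$$

Suppose that all observations use one fixed kernel. The left side of (4) is then at most $2R_{\lfloor n/\ln n\rfloor}(A_1)$. So (4) holds for some $\kappa$ as soon as some estimator converges at some polynomial rate on the class with constant $A_1$. It is not assumed that $S$ is identifiable.

The proof has two ingredients. First, on a cell the generalized Pareto densities lie in a space of bounded dimension, up to an error already allowed by (1). The coordinates $\pi$ in this space are linear functionals on $\mathcal H$, and can be estimated without a logarithm. Second, two indistinguishable *mixtures* in $\mathcal H$ can be converted into two indistinguishable laws of the model with constant $A_2$.

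Both ingredients are available for any sign of $\gamma$. Say that $\theta'$ is *$(\kappa,\alpha)$-close* to $\theta$ if $|\gamma'-\gamma|\le n^{-\kappa}$ and either $\min(\gamma,\gamma')\ge\kappa$, or
$$|\sigma'-\sigma|\le n^{-\kappa}\quad\text{and}\quad|\gamma'/\sigma'-\gamma/\sigma|\le n^{-\kappa}\min(1,\alpha^{-\gamma}).$$
For $\gamma<0$, the last condition says that the two endpoints are much nearer to each other than to the upper $\alpha$-quantile.

**Theorem 3.** *Under (F), for every $\kappa>0$ there exists $A_3=A_3(\Theta,A,r,\kappa)$ such that, for $n$ large and all $\alpha\in[1/n,1)$, any two $(\kappa,\alpha)$-close points of $\hat\Theta_n$ are $(A_3,x)$-confusable at level $\alpha$.*

Finally, $r$ need not be known.

**Theorem 4.** *Let $0<r_1<r_2$ and $\kappa>0$. Under (F), there exist an estimator $\tilde\gamma_n$, which depends neither on $r$ nor on $\kappa$, and constants $A_1',A_2'$ with the following property. If (A) holds for some $r\in[r_1,r_2]$ and $n$ is large, then, with probability at least $1-1/\ln n$,*
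$$|\tilde\gamma_n-\gamma|\le\omega_n(\theta,A_1',\ln n).$$
*If moreover $\Theta\subset(0,\infty)^2$ and this bound is at most $n^{-\kappa}$, then on the same event $|\tilde\gamma_n-\gamma|\le\omega_n(\theta,A_2',\ln\ln n)$.*

The factor $\ln\ln n$ is the one found in [2, 4] for direct observations.

## 3 Applications

### 3.1 Heteroscedastic and conditional extremes

Two extensions of (F) connect our results with the models of [12].

**Corollary 1.** *(i) Let $K_1=\dots=K_n$, and let the latent variables be independent with possibly different laws whose average satisfies (A). The upper bounds of Theorems 1 to 4 remain valid. For direct observations and $\gamma$ of any sign, $|\hat\gamma_n-\gamma|\le C(x/n)^{r/(2r+1)}$ with probability at least $1-e^{-x}$, for $n$ large.*

*(ii) Suppose that $(K_1,\dots,K_n)$ is only known to lie in a set $\mathcal K$. Assume that the tuples $(P,K_1P,\dots,K_nP)$, with $P$ a latent law and $(K_i)\in\mathcal K$, form a convex and dominated set. In the definition of confusability, let $P$ and $P'$ use different elements of $\mathcal K$. Then (2) holds, and Theorem 1 holds for the estimator based on Step 1 alone.*

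Part (i) covers laws $P_i\in\mathcal C_\theta(A)$ with arbitrary constants $c_i$, that is, a bounded skedasis with no regularity. The classical rate is recovered without the logarithmic factor of [12, Corollary 3], under our stronger assumption on densities.

Part (ii) covers conditional extremes at a point $x_0$, given the covariates $x_i$. Take for $\mathcal K$ the kernels that preserve absolute continuity and move $y$ by at most a known amount $\epsilon_i(y)$. This includes all conditional densities whose quantile functions satisfy $|S^\leftarrow(\cdot|x_i)-S^\leftarrow(\cdot|x_0)|\le\epsilon_i(S^\leftarrow(\cdot|x_0))$.

### 3.2 A heavy tail buried in noise

From now on $Z_i=Y_i+W_i$, where $Y_i$ has law $P$, the errors $W_i$ have a known common law, and all these variables are independent. We say that *the optimal rate is $v_n(\gamma)$* if the following two statements hold for $n$ large.

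- With $x=3$, one has $|\hat\gamma_n-\gamma|\le Cv_n(\gamma)$ with probability at least $0.95$, uniformly under (A).
- At every interior point $\theta$ of $\Theta$, one has $\omega_n(\theta,A,1)\ge v_n(\gamma)/C_\theta$.

**Corollary 2.** *Let $\Theta\subset(0,\infty)^2$, and let the errors have a density $f_W(z)\asymp(1+|z|)^{-1-1/\gamma_W}$ with $\gamma_W>0$. The optimal rate is*
$$n^{-r/(2r+2-\min(1,\gamma/\gamma_W))}.$$
*The upper bound only requires $\mathbb P(|W_1|>z)=O(z^{-1/\gamma_W})$.*

If $\gamma_W>\gamma$, the observations have index $\gamma_W$, and yet $\gamma$ is estimated at a polynomial rate. The smoothness of the noise plays no role.

### 3.3 A short tail blurred by noise

**Corollary 3.** *Let $\Theta\subset(-\infty,0)\times(0,\infty)$.*

*(i) For standard Laplace errors, the optimal rate is $n^{-r/(2r+2+3|\gamma|)}$.*

*(ii) For standard Gaussian errors and $y_0=0$, the optimal rate is $(\ln\ln n/\ln n)^{2r/|\gamma|}$.*

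In the Gaussian case about $m=\ln n/\ln\ln n$ moments of $P$ can be recovered. The factor $2$ in the exponent arises because polynomials of degree $m$ resolve distances of order $m^{-2}$ at the end of an interval.

## 4 Conclusion

For heavy tails and polynomial rates, one estimator attains the two-point bound in every scheme with known kernels, up to the constant of the class. For other tails it does so up to a logarithm, which is sometimes necessary.

The estimator requires $\Theta$ and $A$, and we make no claim about its computational cost. Three questions remain open: whether (4) can be dropped, whether Theorem 2 extends to partially known kernels, and whether it holds when only the survival function is constrained in (1).

## 5 Proofs

The letter $C$ denotes constants that may depend on $\Theta$, $r$, the class constants, $\kappa$ or $k$, and, in the corollaries, the noise law. Throughout, $n$ is large.

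The divergence $\Delta$ is jointly convex and decreases under Markov kernels. It is at most the $L^1$ distance, and it lies between $H^2$ and $2H^2$, where $H^2=\int(\sqrt p-\sqrt q)^2$. Therefore
$$D(P,P')\le n\|P-P'\|_1,\qquad D(P_1,P_4)\le6\sum_{i=1}^3D(P_i,P_{i+1}).\tag{5}$$
Where $G_\theta>0$, we have
$$\lambda_\theta=\sigma G_\theta^{-\gamma},\qquad\frac y{\lambda_\theta}=\int_{G_\theta}^1v^{\gamma-1}dv\le\max(1,G_\theta^\gamma)\ln(1/G_\theta).\tag{6}$$
Put $\delta=\lambda_\theta/\lambda_{\theta_0}-1$. Since $1/\lambda_\theta=-(\ln G_\theta)'$, we have, where both survival functions are positive,
$$\frac{G_\theta(y)}{G_{\theta_0}(y)}=\exp\int_0^y\frac{\delta}{(1+\delta)\lambda_{\theta_0}},\qquad\frac{g_\theta}{g_{\theta_0}}=\frac1{1+\delta}\,\frac{G_\theta}{G_{\theta_0}}.\tag{7}$$

### 5.1 Preliminary results

The first lemma is a variant of the testing bound of Le Cam and Birgé [1].

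**Lemma 1.** *Let $\mathcal A$ and $\mathcal B$ be convex, dominated sets of $n$-tuples of probabilities, with $\sum_i\Delta(P_i,Q_i)\ge d$ for all $(P_i)\in\mathcal A$ and $(Q_i)\in\mathcal B$. There is a test between the corresponding product laws whose errors are at most $e^{-d/8}$.*

Under (F), domination is automatic, since $K_iP\ll K_iP_0$ whenever $P_0$ has a positive density.

**Proof of Lemma 1** – For functions $\varphi_i$ with $|\varphi_i|\le1$, let
$$\Phi=\sum_i\Big\{2\int\varphi_i\,d(P_i-Q_i)-\int\varphi_i^2\,d(P_i+Q_i)\Big\}.$$
Its maximum over $(\varphi_i)$ is $\sum_i\Delta(P_i,Q_i)$. The admissible $(\varphi_i)$ form a weakly compact convex set in the $L^2$ spaces of dominating probabilities. On this set $\Phi$ is concave and weakly upper semicontinuous, and it is affine in $(P_i,Q_i)$. Under these conditions maximum and infimum can be exchanged [11]. So one choice of $(\varphi_i)$ gives $\Phi\ge d$ on $\mathcal A\times\mathcal B$. Put
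$$a=\inf_{\mathcal A}\sum_i\int(\varphi_i-\varphi_i^2/2)\,dP_i,\qquad b=\sup_{\mathcal B}\sum_i\int(\varphi_i+\varphi_i^2/2)\,dQ_i,$$
so that $a-b\ge d/2$. Let $T=\sum_i\varphi_i(Z_i)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb Ee^{-T/2}\le e^{-a/2}$ under $\mathcal A$ and $\mathbb Ee^{T/2}\le e^{b/2}$ under $\mathcal B$. Compare $T$ with $(a+b)/2$ and apply Markov's inequality. ∎

When the kernels are equal we take all $\varphi_i$ equal, which is possible by concavity.

**Lemma 2.** *(i) For $L\ge1$, points that are $(A,Lx)$-confusable at level $\alpha$ are $(LA,x)$-confusable at level $\alpha$.*

*(ii) For $x\ge1$ and $n\ge6A$, points that are $(A,x)$-confusable at level $1/n$ are $(156A^2,x)$-confusable at level $0$.*

**Proof of Lemma 2** – (i) Let $U$ be uniform on an interval $[0,y]$ with $\min_\Theta G_\theta(y)>1/3$. Replace $P$ by $P/L+(1-1/L)U$, do the same for $P'$, and use convexity.

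(ii) On $\{G_\theta<1/n\}$ replace $f$ by $cg_\theta$. This changes $f$ by at most $3A/n$ in $L^1$. After normalization we obtain a law in $\mathcal C_\theta(2A)$ within $6A/n$ of $P$. Do the same for $P'$. By (5), the new pair has $D\le6(x+12A)\le78Ax$. Now apply (i). ∎

The next lemma linearizes the model on a cell.

**Lemma 3.** *Fix $k$. Let $V$ be a cell of index $(k,j)$, and write $G,g,\lambda$ for $G_{\theta_0},g_{\theta_0},\lambda_{\theta_0}$. There is a linear map $\mathcal L$ from $\mathbb R^{m_k}$ to functions on $[0,u]$ such that, uniformly in $j$, $V$, $\theta\in V$ and $c\in[1/A,A]$:*

*(a) $G_\theta/G$ and $g_\theta/g$ lie in $[1/C,C]$ on $[0,u]$;*

*(b) $|cg_\theta-\mathcal L\pi(\theta,c)|\le CG^rg$ on $[0,u]$;*

*(c) $\int_u^\infty|g_\theta/G_\theta(u)-g/G(u)|\to0$ as $n\to\infty$.*

**Proof of Lemma 3** – Let $\beta=1/(4k)$. On $[0,u]$ we have $G\ge n^{-2}$, so $h\le G^{2\beta}$. We claim that
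$$|\delta|\le CG^\beta\quad\text{and}\quad1+\delta\ge1/C\qquad\text{on }[0,u].\tag{8}$$
In a cell of type (I), (6) gives
$$|\delta|\le\frac{|\sigma-\sigma_0|}{\lambda}+\frac{|\gamma-\gamma_0|}{\gamma_0}\le C(G^{1/k}+h),$$
and $1+\delta\ge\min(\sigma/\sigma_0,\gamma/\gamma_0)$. In a cell of type (II), write
$$1+\delta=\frac\sigma{\sigma_0}\Big\{1+\Big(\frac\gamma\sigma-\frac{\gamma_0}{\sigma_0}\Big)\frac{\sigma_0y}\lambda\Big\}.$$
Since $h_i\le2h\min(1,\bar\alpha^{-\gamma_0})$, (6) gives $|\delta|\le Ch\ln n$. This proves (8).

For $l\ge1$, (8) yields
$$\int_y^u|\delta|^l/\lambda\le C_l\,G(y)^{\beta l}.\tag{9}$$
Statement (a) follows from (7), (8) and (9).

By (7), $cg_\theta(y)=cG_\theta(u)\,\bar\alpha^{-1}g(y)\,\Xi_y(1)$, where
$$\Xi_y(w)=\frac1{1+w\delta(y)}\exp\Big(-\int_y^u\frac{w\delta}{(1+w\delta)\lambda}\Big).$$
By (8) and (9), $|\Xi_y^{(l)}(w)|\le C_lG(y)^{\beta l}$ for $w\in[0,1]$. Since $\delta$ is linear in $\theta-\theta_0$, the derivative $\Xi_y^{(l)}(0)$ is a homogeneous polynomial of degree $l$ in $\theta-\theta_0$. Its coefficients depend only on $y$ and on the cell. Taylor's formula of order $\lceil r/\beta\rceil$ gives (b).

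After a change of scale, the integral in (c) is $\|g_{(\gamma,1+\delta(u))}-g_{(\gamma_0,1)}\|_1$. Here $|\gamma-\gamma_0|\le4h$ and $|\delta(u)|\le Cn^{-\beta/k}$. By Scheffé's lemma, $\theta\mapsto g_\theta$ is continuous in $L^1$, hence uniformly continuous on compact sets. This proves (c). ∎

**Lemma 4.** *Let $k=\lceil(2\Gamma+2)/\kappa\rceil+1$ and $\alpha\in[1/n,1)$. If $\theta'\in\Theta$ is $(\kappa,\alpha)$-close to $\theta\in\Theta$, both points lie in a cell of some index $(k,j)$ for which $\max(G_\theta(u),G_{\theta'}(u))<\alpha$. In particular $G_{\theta'}/G_\theta\in[1/C,C]$ on $\{G_\theta\ge\alpha\}$.*

**Proof of Lemma 4** – Choose $j\le k+1$ with $\alpha n^{-2/k}\le\bar\alpha\le\alpha n^{-1/k}$, and choose $i$ with $|\gamma-ih|\le h$. Note that $n^{-\kappa}\le h$. If $\min(\gamma,\gamma')\ge\kappa$, a cell of type (I) contains both points. Otherwise
$$|\gamma'/\sigma'-\gamma/\sigma|\le n^{-\kappa+2\Gamma/k}\,n^{2h}\min(1,\bar\alpha^{-ih})\le h_i,$$
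and a cell of type (II) contains both. The other claims follow from Lemma 3(a). ∎

The last two lemmas serve to compute moduli. Put $w=1/(2\Gamma+2)$.

**Lemma 5.** *Let $\theta,\theta'\in\Theta$ and $c,c'\in[1/A,A]$. Let $u\ge0$ satisfy $\alpha:=G_\theta(u)>0$, and put*
$$s=\lambda_\theta(u),\qquad t=(y-u)/s,\qquad d=|\gamma'-\gamma|+|\lambda_{\theta'}(u)/s-1|.$$
*Let $\chi\ge0$ be continuously differentiable on a bounded interval $[0,y^*]$ containing $u+ws$. Assume that $\chi(0)=0$, that $\chi\cdot(G_\theta+G_{\theta'})$ vanishes at $y^*$, and that $\chi\ge1/C$ for $t\in[w/4,w/2]$. Then*
$$\min(d,1)\le\frac C\alpha\max_{l\in\{0,1,2\}}\ \max_{\chi_*\in\{\chi,\,s\chi'\}}\Big|\int_0^{y^*}t^l\chi_*\,(cG_\theta-c'G_{\theta'})\,\frac{dy}s\Big|.$$
*Moreover $|\sigma'-\sigma|\le d(s+u)$ and $|\gamma'/\sigma'-\gamma/\sigma|\le Cds$.*

**Proof of Lemma 5** – Let $\ell=\lambda_{\theta'}-\lambda_\theta$ and $\Psi=(\lambda_{\theta'}\ell\chi)'-\ell\chi$. Integration by parts and the identity $\lambda g=G$ give
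$$\int\Psi G_{\theta'}=0,\qquad\int\Psi G_\theta=\int\ell^2\chi g_\theta.$$
We have $\ell=\ell(u)+(\gamma'-\gamma)st$, and $g_\theta\ge\alpha/(Cs)$ for $t\in[0,w]$. Hence
$$\int\Psi\,(cG_\theta-c'G_{\theta'})\ge d^2s^2\alpha/C.$$
On the other hand,
$$\Psi=\lambda_{\theta'}\ell\chi'+\{(\gamma'-1)\ell+(\gamma'-\gamma)\lambda_{\theta'}\}\chi.$$
This is $sd(1+d)$ times a combination, with bounded coefficients, of the functions $t^l\chi_*$. The first claim follows. The others follow from $\sigma'-\sigma=\ell(u)-(\gamma'-\gamma)u$ and $\gamma'\sigma-\gamma\sigma'=(\gamma'-\gamma)s-\gamma\ell(u)$. ∎

**Lemma 6.** *Let $\theta$ be an interior point of $\Theta$ with $\gamma\ne0$. Write $G=G_\theta$ and $g=g_\theta$. Let $0<\eta\le r$, $\varepsilon=\eta\alpha^r$, $\theta'=\theta/(1+\varepsilon)$ and*
$$q_0=g\,\{(G/\alpha)^\varepsilon-1\}\,\mathbb I_{\{G\le\alpha\}}.$$
*Let $q_1$ satisfy $|q_1|\le G^rg\,\mathbb I_{\{G>\alpha\}}$, and suppose that $q=q_0+q_1$ has integral zero. For $\alpha$ small, $g+q$ is the density of a law in $\mathcal C_{\theta'}(3)$. Moreover $|\gamma'-\gamma|\asymp\varepsilon$ and $\|q_0\|_1=\alpha\varepsilon/(1+\varepsilon)$.*

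**Proof of Lemma 6** – Clearly $g+q\ge0$. Since $G_{\theta'}=G^{1+\varepsilon}$, the choice $c'=\alpha^{-\varepsilon}/(1+\varepsilon)$ gives $c'g_{\theta'}=g\,(G/\alpha)^\varepsilon$, and $c'\to1$ as $\alpha\to0$. Thus $g+q=c'g_{\theta'}$ on $\{G\le\alpha\}$. On $\{G>\alpha\}$ we have $(G/\alpha)^\varepsilon-1\le(\varepsilon/r)(G/\alpha)^r\le G^r$. There,
$$|g+q-c'g_{\theta'}|\le2G^rg\le3G_{\theta'}^rg_{\theta'},$$
because $\alpha^\varepsilon\to1$. The last two claims are direct computations. ∎

### 5.2 Proofs of main results

**Proof of Theorem 1** – (i) In Step 1, the piece containing $\theta$ is discarded with probability at most $e^{-x}/2$.

In Step 2, consider two slabs for the same form $\ell_i$ whose labels differ by $b+1\ge2$. Take $(P,\pi)$ in one and $(P',\pi')$ in the other, so that $|\ell_i(\pi-\pi')|>3b$. If $D(P,P')\le bx_k$, convexity gives $D(P,P+(P'-P)/b)\le x_k$. Then $(\pi-\pi')/b\in B$, which contradicts (3). So the two slabs are at distance at least $bx_k$.

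The true law provides a representative of $\theta$ in each cell containing $\theta$. The probability that a slab containing one of these representatives loses is at most
$$\sum_{k\ge2}2k\cdot130\,m_k\cdot2\sum_{b\ge1}e^{-bx_k/8}\le e^{-x}/2.$$

(ii) Let $\theta$ and $\theta''$ lie in the same piece. By (6), $|\lambda_{\theta''}/\lambda_\theta-1|\le Cn^{-r-1}\ln n$ on $\{G_\theta\ge1/n\}$. By (7), the ratios $G_{\theta''}/G_\theta$ and $g_{\theta''}/g_\theta$ differ from $1$ by at most $n^{-r}\le G_\theta^r$ on this set. Hence $\mathcal C_{\theta''}(A)\subset\mathcal C_\theta(CA,1/n)$. By convexity, $\mathcal C_\theta(CA,1/n)$ contains the whole hull attached to the piece.

Two pieces that are both retained were not tested against each other, so their hulls are at distance at most $C\ln n$. Any two points of $\hat\Theta_n$ are therefore $(CA,C\ln n)$-confusable at level $1/n$. Lemma 2 concludes. ∎

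**Proof of Theorem 3** – Let $\theta,\theta'\in\hat\Theta_n$ be $(\kappa,\alpha)$-close. We work in the cell given by Lemma 4, with the notation of Lemma 3.

*Two indistinguishable mixtures.* Both points have representatives, with constants $c$ and $c'$, lying in no losing slab. For each $i$ their slabs are equal or adjacent. By (3), with $M=6m_k$, there exist $(P,\pi),(P',\pi')\in\mathcal H$ such that
$$\pi(\theta,c)-\pi(\theta',c')=M(\pi-\pi'),\qquad D(P,P')\le x_k\le Cx.\tag{10}$$
Let $f,f'$ be the densities of $P,P'$, and let $S,S'$ be their survival functions. Let $\mu,\mu'$ be the coordinates of $\pi,\pi'$ with $a=b=0$. By (10),
$$cG_\theta(u)-c'G_{\theta'}(u)=M(\mu-\mu').\tag{11}$$

Define $y_1$ by setting $G(y_1)$ equal to a small constant. Then $y_1<u$, and by Lemma 3(a) condition (1) applies on $(y_1,\infty)$ to every parameter in the cell. By Lemma 3, every representative satisfies
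$$|f-\mathcal L\pi|\le CG^rg\quad\text{and}\quad f\le Cg\qquad\text{on }(y_1,u],\tag{12}$$
$$\bar\alpha/C\le\mu\le C\bar\alpha,\qquad|S(u)-\mu|\le C\bar\alpha^{1+r},\qquad\int_u^\infty|f-\mu g/\bar\alpha|=o(\bar\alpha),\tag{13}$$
with constants that do not depend on $y_1$. These bounds are convex in $(P,\pi)$, so they hold throughout $\mathcal H$.

*Conversion into two laws of the model.* Define
$$\tilde f=\begin{cases}Mf&\text{on }(y_0,y_1],\\ \mathcal L\pi(\theta,c)+M(f-\mathcal L\pi)&\text{on }(y_1,u],\\ M(f-f')_++\tau(f+f')&\text{on }(u,\infty),\end{cases}$$
where the number $\tau$ is determined by
$$\int_u^\infty\tilde f=cG_\theta(u)+M(S(u)-\mu).\tag{14}$$
Define $\tilde f'$ by exchanging primed and unprimed quantities, with the same $\tau$. By (10) and the linearity of $\mathcal L$,
$$\tilde f-\tilde f'=M(f-f')\quad\text{everywhere.}\tag{15}$$
By (11) and (15), $\tilde f'$ satisfies the primed version of (14).

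We claim that
$$\tilde f\ge0,\qquad\tilde f'\ge0,\qquad\tilde f+\tilde f'\ge(f+f')/C.\tag{16}$$
This is clear on $(y_0,y_1]$. On $(y_1,u]$, Lemma 3(b) and (12) give
$$|\tilde f-cg_\theta|\le CG^rg.\tag{17}$$
If $G(y_1)$ is small enough, it follows that $\tilde f\ge g/C$ there. The same holds for $\tilde f'$, and $f+f'\le Cg$ by (12). On $(u,\infty)$, (13) and (11) give
$$M\int_u^\infty(f-f')_+\le\big(cG_\theta(u)-c'G_{\theta'}(u)\big)_++o(\bar\alpha).$$
Together with (14), this yields
$$\tau\,(S(u)+S'(u))\ge\min\big(cG_\theta(u),c'G_{\theta'}(u)\big)-o(\bar\alpha)\ge\bar\alpha/C.$$
Hence $\tau\ge1/C$, and (16) is proved.

By (15), $\tilde f$ and $\tilde f'$ have the same integral $I$. By (14), (16) and (17), $I\in[1/C,C]$. Let $\tilde P$ and $\tilde P'$ have densities $\tilde f/I$ and $\tilde f'/I$. Markov kernels are linear and preserve order, so (15) and (16) remain true after applying any $K_i$. Therefore, whatever the kernels,
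$$D(\tilde P,\tilde P')\le CM^2D(P,P')\le Cx.$$

Finally, (13), (14) and (17) give $|\int_y^\infty\tilde f-cG_\theta(y)|\le CG(y)^{1+r}$ on $(y_1,u]$. By Lemmas 3(a) and 4, this interval contains $\{\alpha\le G_\theta\le1/A'\}$ for a large constant $A'$, and on it $G,g$ are comparable with $G_\theta,g_\theta$. After enlarging $A'$, we get $\tilde P\in\mathcal C_\theta(A',\alpha)$, with constant $c/I$. Likewise $\tilde P'\in\mathcal C_{\theta'}(A',\alpha)$. Lemma 2(i) concludes. ∎

**Proof of Theorem 2** – We may assume that $\kappa\le\min_\Theta\gamma$. Suppose that $\theta\in\hat\Theta_n$. By Theorem 1 and (4), $\hat\theta_n$ is $(\kappa,1/n)$-close to $\theta$. By Theorem 3 and Lemma 2(ii), the two points are $(156A_3^2,x)$-confusable. Put $A_2=468A_3^2$. The first claim follows. For the second, take $x=3$ and use Lemma 2(i) and (2). ∎

**Proof of Theorem 4** – The constants in the preceding proofs are uniform in $r\in[r_1,r_2]$. For the exponents $\rho_i=r_1+i/\ln n\le r_2$, $i\ge0$, construct the sets $\hat\Theta_n(\rho_i)$ with $x=3\ln\ln n$. Choose $\tilde\theta_n$ in the last nonempty set among the intersections $\bigcap_{i\le l}\hat\Theta_n(\rho_i)$, and arbitrarily if all are empty.

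Let $l$ be the last index with $\rho_l\le r$. The classes decrease as the exponent increases. So, with probability at least $1-C/\ln^2n$, the point $\theta$ belongs to $\hat\Theta_n(\rho_i)$ for all $i\le l$. On this event both $\theta$ and $\tilde\theta_n$ lie in $\hat\Theta_n(\rho_l)$.

On $\{G_\theta\ge1/n\}$ we have $G_\theta^{\rho_l}\le3G_\theta^r$. Confusability at level $0$ or $1/n$ for the exponent $\rho_l$ thus implies confusability at level $1/n$ for the exponent $r$, with the constant tripled. The first claim now follows from Theorem 1(ii) and Lemma 2. The second follows from Theorem 3 with $\alpha=1/n$ and Lemma 2, as in the proof of Theorem 2. ∎

**Proof of Proposition 1** – Let $\Theta$ consist of $\theta_*=(-1/2,1/2)$, whose endpoint is $1$, and of the points $(-1,\sigma)$ with $\sigma\in[2,3]$. Let $N=\lceil(20n/\ln n)^{1/3}\rceil$ and $z_j=2+j/N$ for $0\le j\le N$. Put
$$\psi_j(y)=\big(\mathbb I_{[-3,-1)}-\mathbb I_{[1,3)}\big)(N(y-z_j)).$$
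Given $y$, the kernel returns an index $J$, uniform on $\{0,\dots,N\}$, and a random sign with mean $\psi_J(y)$. Write $m_j(P)=\int\psi_j\,dP$.

All $m_j$ vanish on $\mathcal C_{\theta_*}(A)$. If $P\in\mathcal C_{(-1,\sigma)}(A)$ and $z_j\le\sigma<z_j+1/N$, then (1) gives $m_j(P)\ge1/(3AN)$. The distance between the two classes is thus at least $n/(CN^3)\ge(\ln n)/C$. This proves the claim on the modulus.

Now let $P_i$ be uniform on $(0,z_i)$, where $i\le N$ is a multiple of $5$. Then $|m_j(P_i)|\le1/N$, and $m_j(P_i)=0$ for $|j-i|\ge3$. Let $L_i$ be the likelihood ratio of the sample under $P_i$ with respect to $\theta_*$. Under $\theta_*$,
$$\mathbb EL_iL_{i'}=\Big(1+\frac1{N+1}\sum_jm_j(P_i)m_j(P_{i'})\Big)^n.$$
This equals $1$ if $i\ne i'$, and is at most $e^{5n/N^3}\le n^{1/4}$ if $i=i'$. The average of the $L_i$ therefore has variance at most $5n^{1/4}/N\to0$. So the two errors of any test of $\gamma=-1/2$ against $\gamma=-1$ add up to at least $1-o(1)$, and $R_n(A)\ge1/4$. ∎

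**Proof of the general statements in Corollary 1** – For (i), the $\varphi_i$ in Lemma 1 are equal, so the bounds on $\mathbb Ee^{\pm T/2}$ involve only the average latent law. Theorem 1(i) is therefore unchanged, and the remaining arguments are deterministic.

For (ii), apply Lemma 1 to the convex sets of all tuples $(K_iP)$, with $P$ in a hull and $(K_i)\in\mathcal K$. In Lemma 2(i), mix both tuples with one fixed tuple $(U,K_1U,\dots,K_nU)$. In Lemma 2(ii), keep the kernels unchanged. The proofs of (2) and of Theorem 1 then apply. ∎

**Proof of the upper rates in Corollaries 1(i), 2 and 3(i)** – In the three cases put respectively
$$\nu(\gamma)=1,\qquad\nu(\gamma)=2-\min(1,\gamma/\gamma_W),\qquad\nu(\gamma)=2+3|\gamma|.$$
We use the notation of Lemma 5, with $\alpha$ small. Suppose that $D(P,P')\le x$, that $G_{\theta'}(u)\le C\alpha$, and that $P,P'$ satisfy (1) for $\theta,\theta'$ on $[u,u+ws]$. In the second case, suppose that they satisfy (1) at level $0$. We first show that
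$$\min(d,1)\le C\big\{\alpha^r+(x/n)^{1/2}\alpha^{-\nu(\gamma)/2}\big\}.\tag{18}$$

Take for $\chi$ a fixed smooth function of $t$ supported in $[0,w]$. In Lemma 5, replace $cG_\theta$ and $c'G_{\theta'}$ by $S$ and $S'$, and integrate by parts. This gives
$$\min(d,1)\le C\Big\{\alpha^r+\alpha^{-1}\max_\phi\Big|\int\phi\,d(P-P')\Big|\Big\}.$$
Here $\phi$ ranges over six fixed smooth functions of $t$, which vanish for $t\le0$ and are constant for $t\ge w$. Let $K$ be the common kernel. For every bounded $\zeta$, the Cauchy–Schwarz inequality gives
$$\Big(\int\zeta\,d(KP-KP')\Big)^2\le\frac xn\int\zeta^2\,d(KP+KP').\tag{19}$$

For direct observations take $\zeta=\phi$. The last integral in (19) is at most $C\alpha$.

For Laplace errors take $\zeta=\phi-\phi''$, with derivatives taken in $y$. Then $\mathbb E\zeta(y+W_1)=\phi(y)$. The observed densities are bounded, so the last integral is at most $Cs^{-3}\le C\alpha^{-3|\gamma|}$.

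For heavy tails we add further noise and extrapolate, as in [5]. Let $T\phi(y)=\mathbb E\phi(y+W_1)$ and $\zeta=\sum_{l<L}(\mathrm{Id}-T)^l\phi$. Then $T\zeta=\phi-(\mathrm{Id}-T)^L\phi$. Here $s\asymp u\asymp\alpha^{-\gamma}$, and bounding iterated differences gives
$$\|(\mathrm{Id}-T)^L\phi\|_\infty\le C\{\mathbb E\min(1,|W_1|/s)\}^L\le C\alpha^{1+r}$$
for a large fixed $L$. By Jensen's inequality, $\zeta^2\le C\sum_{l<L}T^l\mathbb I_{(u,\infty)}$. The last integral in (19) is thus at most
$$C\{S(u/2)+S'(u/2)+\mathbb P(|W_1|>u/(2L))\}\le C(\alpha+\alpha^{\gamma/\gamma_W}).$$
This proves (18) in all three cases.

Now let $\theta,\theta'$ be $(A',x)$-confusable, with $A'$ fixed and $1\le x\le\ln n$. Take $\alpha=(x/n)^{1/(2r+\bar\nu)}$, where $\bar\nu=\max(\nu(\gamma),\nu(\gamma'))$. Label the two points so that $\theta$ has the larger upper $\alpha$-quantile. Then (18) gives $d\le C\alpha^r$. In particular $|\gamma-\gamma'|\ln n\to0$, so exchanging $\gamma$ and $\gamma'$ in the exponents only affects constants. Hence
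$$\omega_n(\theta,A',x)\le C(x/n)^{r/(2r+\nu(\gamma))}.$$
For Corollary 2, Theorem 2 concludes.

In the other two cases, suppose that $\theta\in\hat\Theta_n$ and put $\tilde\alpha=(\ln n/n)^{1/(2r+\nu(\gamma))}$. Apply the previous paragraph to $\theta$ and $\theta'=\hat\theta_n$, with $x$ replaced by $\ln n$. The last claims of Lemma 5 give
$$|\gamma'-\gamma|\le C\tilde\alpha^r,\qquad|\sigma'-\sigma|\le C\tilde\alpha^r\max(1,\tilde\alpha^{-\gamma})\ln n,\qquad|\gamma'/\sigma'-\gamma/\sigma|\le C\tilde\alpha^{r-\gamma}.$$
If $\min(\gamma,\gamma')<\kappa$, then $\tilde\alpha^{-\gamma}\le n^{2\kappa}$. So, for a small fixed $\kappa$, the point $\theta'$ is $(\kappa,\tilde\alpha n^{-\kappa})$-close to $\theta$. By Theorem 3, the two points are $(A_3,x)$-confusable at level $\tilde\alpha n^{-\kappa}$.

Take $\alpha=(x/n)^{1/(2r+\nu(\gamma))}$, which is much larger than this level. By Lemma 4, $G_{\theta'}\asymp G_\theta\asymp\alpha$ on $[u,u+ws]$. Hence (18) applies and gives $|\hat\gamma_n-\gamma|\le C\alpha^r$. ∎

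**Proof of the lower bounds in Corollaries 2 and 3(i)** – Let $P$ and $P'$ have the densities $g$ and $g+q$ of Lemma 6. It suffices to choose $q_1$ so that $\Delta(KP,KP')\le C\varepsilon^2\alpha^{\nu(\gamma)}$, where $C$ may now depend on $\theta$. Indeed, $\alpha=n^{-1/(2r+\nu(\gamma))}$ and a small $\eta$ then give $D(P,P')\le1$.

For Corollary 2, take $q_1=\varepsilon(1+\varepsilon)^{-1}g\,\mathbb I_{\{\alpha<G\le2\alpha\}}$. Since $|q_0|\le\varepsilon g\ln(\alpha/G)$ on $\{G\le\alpha\}$,
$$\Delta(KP,KP')\le\int q^2/g\le C\varepsilon^2\alpha.$$
This settles the case $\gamma\ge\gamma_W$. If $p=\gamma/\gamma_W<1$, then $g\asymp G^{1-p}f_W$ on $[0,\infty)$, so $|q|\le C\varepsilon\alpha^{1-p}f_W$. The assumed form of $f_W$ gives $f_W*f_W\le Cf_W\le C'f_W*g$. Therefore
$$\Delta(KP,KP')\le\Big\|\frac{f_W*q}{f_W*g}\Big\|_\infty\|q\|_1\le C\varepsilon^2\alpha^{2-p}.$$

For Corollary 3(i), let $s=\alpha^{|\gamma|}$. The sets $\{0<G\le\alpha\}$ and $\{\alpha<G\le2\alpha\}$ are adjacent intervals with lengths of order $s$. On the second, take $q_1$ equal to $g$ times the affine function for which $\int q=\int yq(y)\,dy=0$. Then $|q_1|\le C\varepsilon g$, which is admissible for small $\eta$.

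The second primitive $Q$ of $q$ is supported in these two intervals, and $|Q|\le C\varepsilon\alpha s$. For the Laplace density, $f_W*q=f_W*Q-Q$. Also $f_W*g\ge f_W/C$ and $|f_W*Q|\le C\|Q\|_1f_W$. Hence
$$\Delta(KP,KP')\le C(\|Q\|_2^2+\|Q\|_1^2)\le C\varepsilon^2\alpha^2s^3.\qquad∎$$

**Proof of Corollary 3(ii)** – The use of Hermite polynomials and moment matching is standard for Gaussian mixtures, see [21]. Put $a=1/|\gamma|$, $y^*=a\sigma$ and $z=y^*-y$, so that $G_\theta=(z/y^*)^a$.

We use Markov's inequality $\|p'\|\le2m^2\|p\|/y^*$, valid for polynomials of degree at most $m$ and the supremum norm on $[0,y^*]$. With $T_i$ the Chebyshev polynomial, let
$$F_i(z)=\frac{y^*\{1-T_i(1-2z/y^*)\}}{2i^2z}.$$
This is a polynomial of degree $i-1$ with $F_i(0)=1$. On $[0,y^*]$ it satisfies $0\le F_i\le\min(1,y^*/(i^2z))$. By Markov's inequality, $F_i\ge1/2$ for $z\le y^*/(4i^2)$.

*Upper bound.* Let $P\in\mathcal C_\theta(A_1)$ and $P'\in\mathcal C_{\theta'}(A_1)$ satisfy $D(P,P')\le\ln n$. Label them so that $\theta$ has the larger endpoint. Both laws are then carried by $[0,y^*]$. By (1) and monotonicity, $S\asymp G_\theta$ and $|S-cG_\theta|\le CG_\theta^{1+r}$ on $[0,\infty)$. The same holds for $P'$.

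Let $m=\lfloor\ln n/(4\ln\ln n)\rfloor$, so that $m!\le n^{1/4}$. The monic Hermite polynomials satisfy $\mathbb EH_l(y+W_1)=y^l$ and $\mathbb EH_l(y+W_1)^2\le l!\,(1+y)^{2l}$ for $y\ge0$. A polynomial of degree at most $m$ has coefficients bounded by $C^m\|p\|$. Applying (19) to the square-integrable functions $H_l$, we get
$$\Big|\int p\,d(P-P')\Big|\le n^{-1/3}\|p\|\qquad\text{if }\deg p\le m.\tag{20}$$

Fix an integer $L>5+(1+r)\max_\Theta a$ and let $k=\lfloor m/L\rfloor$. For $i\le k$, (20) applied to $F_i^L$ gives
$$P'\{z\le y^*/(4i^2)\}\le2^L\Big(\int F_i^L\,dP+n^{-1/3}\Big)\le Ci^{-2a}.$$
Therefore $G_\theta+G_{\theta'}\le C\max(z,k^{-2})^a$ on $[0,y^*]$.

Apply Lemma 5 with $u=y^*-y^*/(4k^2)$ and $\chi=(y/y^*)F_k^L(z)$. Then $s\asymp k^{-2}$ and $\alpha\asymp k^{-2a}$. On $[0,y^*]$,
$$\chi+s|\chi'|\le C(1+|t|)^{1-L},\qquad G_\theta+G_{\theta'}\le C\alpha(1+|t|)^a.$$
Replacing $cG_\theta-c'G_{\theta'}$ by $S-S'$ thus changes each integral in Lemma 5 by at most $C\alpha^{1+r}$. The resulting integrals have the form $\int p\,d(P-P')$, with $\deg p\le L(k-1)+4\le m$ and $\|p\|\le C$. By (20),
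$$|\gamma-\gamma'|\le C(\alpha^r+n^{-1/3}/\alpha)\le Cm^{-2ra}.$$
Since $|\gamma-\gamma'|\ln m\to0$, the labelling only affects the constant. Theorem 1 gives the upper bound.

*Lower bound.* Now let $m=\lceil3\ln n/\ln\ln n\rceil$, $z_0=y^*/(64m^2)$ and $\alpha=(z_0/y^*)^a$. Let $p$ be a polynomial of degree at most $m$. By Markov's inequality, $|pF_m|\ge\|pF_m\|/2$ on a subinterval of $[0,y^*]$ of length $4z_0$. Hence $\int_{z_0}^{y^*}|pF_m|\,dz\ge z_0\|pF_m\|$, and
$$\sup_{0\le z\le z_0}|p|\le2\|pF_m\|\le128\int_{z_0}^{y^*}\frac{|p|}z\,dz\le C\alpha^{-1-r}\int_{\{G_\theta>\alpha\}}|p|\,G_\theta^rg_\theta.$$

With $q_0$ as in Lemma 6, the form $p\mapsto-\int pq_0$ therefore has norm at most $C\eta$ on these polynomials, viewed as a subspace of $L^1(\{G_\theta>\alpha\},G_\theta^rg_\theta\,dy)$. For small $\eta$, the Hahn–Banach theorem provides an admissible $q_1$ such that the moments of $q=q_0+q_1$ vanish up to order $m$.

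Expand $f_W(v-y)=f_W(v)\sum_lH_l(v)y^l/l!$ and use $\mathbb E|H_l(W_1)|\le\sqrt{l!}$. This gives
$$\|f_W*q\|_1\le2\sum_{l>m}\frac{(y^*)^l}{\sqrt{l!}}\le\frac1n.$$
The two laws of Lemma 6 thus satisfy $D\le1$, and their indices differ by a quantity of order $\alpha^r\asymp m^{-2r/|\gamma|}$. ∎
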